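# Allocating Cadaveric Livers When Living Donors Are Hidden: A Tight Three-Quarters Guarantee for Large Waiting Lists

Claude

*Autonomous unpublished manuscript*

A patient who has a living donor may still prefer a cadaveric liver, and the allocator cannot tell her from a patient who has no alternative. We determine the worst-case cost of this hidden information on a large stationary waiting list. Health follows an arbitrary observable finite Markov chain, and the benefit of each cadaveric liver is known. Information about donors is private and may change over time, but it does not predict health. Patients are risk neutral, and the allocator's only instruments are offers and messages. We construct a lottery that asks patients no questions and comes arbitrarily close to three quarters of the transplant benefit attainable with full information and control. No mechanism guarantees more, even if it collects reports. The timing of information is essential. Among mechanisms that collect no reports, those that communicate only through offers guarantee exactly one half, and those that disclose all of their randomness at listing guarantee exactly 0.682….

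*Key words:* organ transplantation; living donors; Markov decision processes; optimal stopping; mechanism design without money; information disclosure

## 1. Introduction

A patient with end-stage liver disease can obtain a graft from two sources. A cadaveric liver that she accepts is lost to everyone else on the waiting list, whereas her living donor is usually willing to donate only to her. Because donation puts the donor at risk, she may prefer the cadaveric liver. One transplant then takes place where two were possible. For kidneys, there is empirical evidence that cadaveric supply displaces living donation (Beard et al. 2010, Dickert-Conlin et al. 2019).

An allocator who knew every patient's alternatives could direct cadaveric livers to those who gain most from them. Such knowledge is hard to obtain. The patient decides whether to approach a relative, her reluctance to expose that relative to surgery cannot be verified, and a donor may be found or ruled out while she waits.

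We ask how much of the full-information benefit an allocator can secure when each patient chooses between the two sources in her own interest. We consider a large stationary waiting list with risk-neutral patients and no payments. The allocator observes health and knows the benefit of every cadaveric transplant. Only the living-donor option is private, and it carries no information about future health.

The answer is exactly three quarters. The guarantee holds for every health transition matrix, any number of liver types, and any process by which donors appear and disappear. It is achieved, up to an arbitrarily small error, by a mechanism that never asks about donors. Each patient holds a lottery number that determines which livers she is offered, and the numbers are partly reshuffled as time passes. Table 1 shows that neither silence nor full disclosure at listing can replace this gradual release of information.

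**Table 1. Exact Worst-Case Fractions of the Full-Information Benefit**

| Class of mechanisms | Guarantee | Result |
|---|---|---|
| All mechanisms, including those that collect reports | 3/4 | Theorem 2 |
| No reports | 3/4 | Theorem 2 |
| No reports; all randomness disclosed at listing | 0.682… | Theorem 3 |
| No reports; nothing communicated except offers | 1/2 | Theorem 3 |

Earlier models of organ transplantation can be grouped by decision maker. From the patient's side, Alagoz et al. (2004, 2007b) study the timing of a living-donor transplant and the acceptance of cadaveric offers, and Sandıkçı et al. (2008) measure the value of knowing one's rank. From the allocator's side, Zenios et al. (2000) and Akan et al. (2012) optimize fluid models of the list. Su and Zenios (2005, 2006) and Agarwal et al. (2021) combine allocation with patient choice among cadaveric organs. Arnosti et al. (2026) obtain a tight factor of one half for dynamic matching with nonstrategic agents, where the loss comes from not knowing future arrivals and departures.

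Private outside options also appear in the design of housing waiting lists (Arnosti and Shi 2020), in information design for congested services (Anunrojwong et al. 2020), and in static assignment (Honarvar et al. 2026). Tokarski (2026) studies optimal static mechanisms without payments when values are private.

Two studies are closest to ours. Alagoz et al. (2007a) formulate the choice between a living donor and cadaveric offers as a Markov decision process, with a disutility for using the donor. They take the offer probabilities as given and suggest that their model could inform the redesign of allocation policy. We take up that design problem for a population of such patients. Turhan (2026) proves sharp guarantees of 2/3 and 7/9 on the number of transplants in pairwise kidney exchange when patients can conceal outside options. That model is static, so patients do not choose when to stop waiting. We know of no earlier tight bound on the loss from hidden donors when they do.

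Section 2 sets up the model. Section 3 constructs the mechanism and states the results, and §4 works through an example. Section 5 discusses implications and limitations. All proofs are in the appendix.

## 2. Model Formulation

In every period, a unit mass of patients joins the list and a mass $s_l>0$ of cadaveric livers of type $l\in\{1,\dots,L\}$ arrives. We study the steady state and describe each patient by the following notation.

$t\in\{0,1,\dots\}$: number of periods since listing.

$h_t\in\{1,\dots,H+1\}$: patient state in the absence of a transplant, where $H+1$ is the absorbing death state. The state may include any observable characteristic. The distribution of $h_0$ is arbitrary.

$\mathcal H(h'\mid h)$: transition probabilities of the patient state.

$\lambda\in(0,1]$: discount factor. If $\lambda=1$, death is reached with probability one from every state.

$V^W(h)$: expected discounted reward of a patient in state $h$ who is never transplanted.

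$r(h,l,T_C)$: expected discounted reward after receiving cadaveric liver $l$ in state $h$.

$R_t(h,l)=\lambda^t[r(h,l,T_C)-V^W(h)]$: *benefit* of that transplant in period $t$.

$g_t\ge0$: benefit of a living-donor transplant in period $t$, discounted to listing and net of the disutility of using the donor. It is zero when no worthwhile donor is available.

$\mathcal F_t$: the patient's own information in period $t$. It includes $h_0,\dots,h_t$, the benefits $g_0,\dots,g_t$, any other news about donors, and any private randomization.

All benefits in period $t$ are at most $\lambda^t\bar b$ for some constant $\bar b$, and they are zero after death. A patient's total expected reward is $\mathbb E V^W(h_0)$ plus the expected benefit of her transplant. We state guarantees for the benefit alone, so that a mechanism gets no credit for life that would have been lived without it.

The patient of Alagoz et al. (2007a) is the special case

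$$g_t=\lambda^t\big[r(h_t,l_{LD},T_{LD})-\rho(h_t)-V^W(h_t)\big]^+,$$

in which the donor quality $l_{LD}$ and the disutility function $\rho$ are fixed at listing. We do not require states or livers to be ordered.

A *full-information policy* $\pi$ selects a stopping time $\sigma\le\infty$ of $(\mathcal F_t)$. At that time it selects either the living donor or a cadaveric liver of any type. Let $V(\pi)$ be its expected benefit, and let $u_l(\pi)$ be the probability that it selects type $l$. In steady state, $u_l(\pi)$ is also the mass of such livers used per period. The full-information benefit is therefore

$$V^*=\sup\{V(\pi):u(\pi)\le s\}.\tag{1}$$

Throughout, only cadaveric livers with positive benefit are selected or offered.

A *mechanism* is a rule to which the allocator commits. In each period it may receive a report from the patient, send her a message, and offer her one cadaveric liver. These actions may depend on her health history, her reports, and random draws that are independent of her information. The patient then accepts the offer, uses her living donor, or waits.

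We pair each mechanism $M$ with a policy that is optimal for the patient, and write $V(M)$ and $u(M)$ for the resulting benefit and usage. The mechanism is *feasible* if $u(M)\le s$. Our results hold however the patient breaks ties.

The *guarantee* of a class of mechanisms is

$$\inf_{\text{instances with }V^*>0}\ \ \sup_{\text{feasible }M\text{ in the class}}\ \frac{V(M)}{V^*}.$$

## 3. Structural Properties

Two assumptions are in force from here on.

**Assumption 1.** The allocator observes $h_t$ and knows $\mathcal H$ and $R_t$. Donor information does not predict health: $\mathbb P(h_{t+1}=h'\mid\mathcal F_t)=\mathcal H(h'\mid h_t)$.

**Assumption 2.** The allocator cannot observe donor information or verify reports. It cannot make payments, impose costs other than by withholding offers, or compel or forbid a transplant. The mechanism does not affect the process $(g_t)$.

**Definition 1.** A mechanism is *offer-only* if it collects no reports. An offer-only mechanism is *silent* if it sends no messages. It is *transparent* if it announces one random draw at listing, and this draw and the health history determine all offers.

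A rule given by a matrix of offer probabilities $\mathcal L(l\mid h)$, as in Alagoz et al. (2007a), is silent.

Our mechanism uses a vector $p\ge0$ of accounting prices for the liver types. As in the pseudo-markets of Hylland and Zeckhauser (1979), no money changes hands. The construction refers only to a patient who has no living donor.

A *plan* from $(t,h)$ is a possibly randomized rule that observes health from period $t$ onward, starting in state $h$, and selects at most one cadaveric liver. Let $B$ be its expected benefit and $K$ its expected undiscounted price. If $B=0$, then $K=0$, and we set $K^2/B=0$. For $w\ge0$, define

$$N_t(h,w)=\sup_{\text{plans}}\,(wB-K),\qquad C_t(h,w)=\sup_{\text{plans}}\Big(wK-\frac{K^2}{B}\Big).\tag{2}$$

Both functions are convex, nondecreasing, and Lipschitz in $w$, and both vanish at $w=0$. The *credit* $c_t(h,w)$ is the right derivative of $C_t(h,w)$ with respect to $w$. It is nonnegative, bounded, and nondecreasing in $w$.

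Let $I=[0,3/4]$. The first result shows that numbers in $I$ can be reshuffled so that they stay uniformly distributed and nobody's credit rises in expectation.

**Proposition 1.** *For every $(t,h)$, there is a Markov kernel $Q_{t,h}$ on $I$ such that the measure $dw\,Q_{t,h}(w,dw')$ is symmetric and, for almost every $w\in I$,*

$$\int_I Q_{t,h}(w,dw')\sum_{h'}\mathcal H(h'\mid h)\,c_{t+1}(h',w')\le c_t(h,w).\tag{3}$$

By symmetry, the kernel can be viewed as a random exchange of numbers between patients with the same state and waiting time.

**Definition 2.** The *swap lottery* $M(p)$ draws and announces a number $w_0$, uniform on $[0,1]$, when the patient is listed.

(a) If $w_0\le3/4$, she is an *ordinary* patient. In period $t$, she is told her current number $w_t$. She is offered the most beneficial liver with $p_l\le c_t(h_t,w_t)$, if any such liver has positive benefit. After she decides, $w_{t+1}$ is drawn from $Q_{t,h_t}(w_t,\cdot)$.

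(b) If $w_0>3/4$, she is a *priority* patient. The allocator follows a plan that attains $N_0(h_0,1)$ and offers her the liver that this plan selects. She receives no other offer.

The swap lottery is offer-only. Given $p$, it does not depend on how many patients have donors or on how good those donors are.

**Theorem 1.** *For every price vector $p\ge0$ and every full-information policy $\pi$,*

$$V(M(p))-p\cdot u(M(p))\ \ge\ \tfrac34V(\pi)-p\cdot u(\pi).\tag{4}$$

*In particular, if $u(M(p))\le s$, with equality for every type that has a positive price, then $V(M(p))\ge\frac34V^*$.*

The proof has three parts. First, an ordinary patient can wait for her donor for as long as $\pi$ would. If $\pi$ then calls for a cadaveric liver with benefit $R$ and price $p_l$, her lottery number is worth at least $R-\frac43p_l$ on average. Second, she might exploit her offers by declining cheap livers and holding out for expensive ones. Inequality (3) caps her expected cost at her initial credit, whatever she knows. Third, the priority patients produce enough benefit in excess of cost to cover the credit of all ordinary patients.

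Averaging over a random multiplier $w$ is familiar from online matching (Devanur et al. 2013) and auction theory (Syrgkanis and Tardos 2013). The credit function and the swaps are what allow this device to work when a privately informed patient chooses when to stop.

Our main theorem does not require market-clearing prices to exist.

**Theorem 2.** *(a) For every instance and every $\varepsilon>0$, there is a feasible offer-only mechanism $M$ with*

$$V(M)\ge\tfrac34V^*-\varepsilon.$$

*It randomizes at listing among finitely many swap lotteries and the rule that makes no offers.*

*(b) For every $\varepsilon>0$, there is an instance with one liver type and donors fixed at listing in which every feasible mechanism has $V(M)\le(\frac34+\varepsilon)V^*$.*

*Hence the class of all mechanisms and the class of offer-only mechanisms both have guarantee $3/4$.*

The prices in part (a) are found by raising the price of each overused liver type and lowering that of each underused type. This procedure needs the usage at each trial price vector, but no other knowledge of the donor population. Part (b) has the same arithmetic as Pigou's example in selfish routing (Roughgarden and Tardos 2002) and uses a single period. Thus, disease progression, multiple liver types, and changing private information do not worsen the one-period bound.

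They do worsen the bound for simpler mechanisms. Let $\beta=0.3178\ldots$ be the unique root in $(0,1)$ of

$$\beta\,(2-\ln\beta)=1.\tag{5}$$

**Theorem 3.** *(a) The guarantee of silent mechanisms is $1/2$. The upper bound holds even when donors are fixed at listing.*

*(b) The guarantee of transparent mechanisms is $1-\beta=0.682\ldots$. The upper bound uses donor information that arrives after listing.*

The two classes fail for opposite reasons. Under a silent mechanism, a patient may let her living-donor opportunity pass while hoping for an offer that never comes. Under a transparent mechanism, a patient who is sure of a better offer later waits for it whether or not she has a donor. Uncertainty about later offers separates the two kinds of patient, because the one with a donor can better afford to wait.

Finally, the large-market mechanisms carry over approximately to random arrivals. Suppose that the numbers of new patients and of type-$l$ livers in each period are independent Poisson variables with means $n$ and $ns_l$. Patients are independent, and livers cannot be stored. When acceptances exceed supply, recipients are chosen at random, and a patient who is not served is treated as having declined.

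**Proposition 2.** *Apply a feasible offer-only mechanism $M$ independently to each patient. Let every patient follow her large-market policy, declining all further offers if she is ever not served. Put $\delta_n=\bar b\sum_l\sqrt{2s_l/n}$. In steady state, the expected benefit per patient is at least $V(M)-\delta_n$. No patient can gain more than $\delta_n$ by deviating, in expectation over her initial state and information.*

## 4. A Numerical Example

The following illustrative instance can be checked by hand. Patients live through periods 0 and 1, and $\lambda=1$. Liver 1 has a benefit of two years in period 0, and Liver 2 has a benefit of three years in period 1. Neither is useful in the other period. The supplies are $s=(1/6,\,7/24)$.

Half of the patients have no donor. Each of the others has a candidate who is approved in period 1 with probability $2/3$ and then provides a net benefit of 2.7 years. A candidate is therefore worth 1.8 years at listing.

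Take $p=(1,2)$. For $w\in I$, formula (2) gives $C_0(w)=(w-1/2)^+$ and $C_1(w)=(2w-4/3)^+$. The credit is 1 on $[1/2,3/4]$ in period 0 and 2 on $[2/3,3/4]$ in period 1, and it is zero elsewhere. The construction in the proof of Proposition 1 exchanges each $w\in[1/2,7/12]$ with $w+1/6$ with probability $1/2$. Both livers attain $N_0(1)=1$, and we give Liver 2 to priority patients. Table 2 lists the optimal responses.

**Table 2. Optimal Actions in Period 0 and Expected Benefits**

| Initial number | Mass | Offers | No donor | Candidate donor |
|---|---|---|---|---|
| $[0,1/2)$ | 1/2 | None | Wait, 0 | Wait, 1.8 |
| $(7/12,2/3)$ | 1/12 | Liver 1 | Accept, 2 | Accept, 2 |
| $[1/2,7/12]\cup[2/3,3/4]$ | 1/6 | Liver 1, then Liver 2 with probability 1/2 | Accept, 2 | Wait, 2.4 |
| $(3/4,1]$ | 1/4 | Liver 2 | Wait, 3 | Wait, 3 |

Usage equals supply, and the benefit is 1.733 years per patient. With full information, every cadaveric liver goes to a patient without a donor, and $V^*=2.108$. The swap lottery thus attains 82.2% of $V^*$, against 80.4% for the best transparent mechanism. The difference comes from the third row, where patients with a candidate pass up Liver 1 of their own accord.

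## 5. Conclusions and Future Work

On a large waiting list satisfying Assumptions 1 and 2, hidden living donors and patient choice together need never cost more than one quarter of the attainable transplant benefit. In some instances, they cost arbitrarily close to that amount under every mechanism.

This has two implications for policy. First, verifying donors and directing patients to use them could raise the benefit by at most one third over the best voluntary mechanism. Second, what patients are told, and when, belongs in the design of an allocation rule. Adjusting a matrix of offer probabilities cannot guarantee more than one half, whereas gradual disclosure guarantees as much as any scheme of reports.

These are worst-case statements. We have not estimated the loss under any current allocation system, and reports may help in particular instances. The objective is total benefit, with no constraints on equity or urgency. The swap lottery also makes at most one offer to a priority patient, which departs from the practice of allowing refusals without consequence.

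It would be useful to determine how the constant changes under equity constraints or risk aversion. Another open case is that of patients who know more than the allocator about their own prognosis. Nothing in the proofs is specific to livers, so the results also apply to kidney models that satisfy the same assumptions.

## Appendix. Proofs of the Results

In every stopping problem below, the value in period $t$ is nonnegative and at most a constant times $\lambda^t\mathbf 1\{h_t\ne H+1\}$. This bound tends to zero almost surely. Stopped at the first time that it equals the immediate reward, the value process is a bounded martingale, so this stopping time is optimal. In particular, optimal plans and optimal responses to offer-only mechanisms exist.

For fixed $(t,h)$, a bar denotes the expectation over the next health state. For example, $\bar N(w)=\sum_{h'}\mathcal H(h'\mid h)N_{t+1}(h',w)$. The optimality equation for $N$ is

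$$N_t(h,w)=\max\Big\{\bar N(w),\ \max_{l:R_t(h,l)>0}\big[wR_t(h,l)-p_l\big]\Big\},\tag{6}$$

where an empty inner maximum is $-\infty$.

**Lemma 1.** *For every $(t,h)$, the following hold.*

*(a) $C_t(h,w)\ge\bar C(w)$ for all $w\ge0$.*

*(b) If $w>0$, $R_t(h,l)>0$, and $N_t(h,w)=wR_t(h,l)-p_l$, then $c_t(h,w)\ge p_l$.*

*(c) $C_t(h,3/4)\le N_t(h,1)/4$.*

*Proof.* (a) For each $h'$, choose a plan from $(t+1,h')$ with benefit $B_{h'}$ and price $K_{h'}$. Waiting one period and then following these plans gives

$$B=\sum_{h'}\mathcal H(h'\mid h)B_{h'},\qquad K=\sum_{h'}\mathcal H(h'\mid h)K_{h'}.$$

By the Cauchy–Schwarz inequality, $K^2/B\le\sum_{h'}\mathcal H(h'\mid h)K_{h'}^2/B_{h'}$. Hence

$$C_t(h,w)\ge\sum_{h'}\mathcal H(h'\mid h)\Big(wK_{h'}-\frac{K_{h'}^2}{B_{h'}}\Big).$$

Take the supremum separately for each $h'$.

(b) We may assume that $p_l>0$. Put $\nu=N_t(h,w)\ge0$. Define $\phi(0)=0$ and $\phi(K)=w\nu K/(\nu+K)$ for $K>0$. This function is nondecreasing. Every plan has $wB\le\nu+K$, and therefore

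$$wK-K^2/B\le\phi(K).$$

The plan that takes liver $l$ immediately has $K=p_l$ and attains equality. No plan with $K<p_l$ does better, so the supremum defining $C_t(h,w)$ can be restricted to plans with $K\ge p_l$. For each such plan, increasing $w$ by $\delta>0$ increases the objective by at least $\delta p_l$. Thus $C_t(h,w+\delta)\ge C_t(h,w)+\delta p_l$, which proves the claim.

(c) For every plan with $B>0$,

$$\frac34K-\frac{K^2}{B}=\frac{B-K}{4}-\frac{(B-2K)^2}{4B}\le\frac{N_t(h,1)}4.$$

A plan with $B=0$ has objective zero. ∎

**Proof of Proposition 1.** The existence of a coupling that satisfies (3) is an instance of the supermartingale coupling theory of Strassen (1965). We give a direct construction that is also symmetric.

Write $c=c_t(h,\cdot)$ and $d=c-\bar c$. Both $c$ and $\bar c$ are nondecreasing. By Lemma 1(a),

$$F(w):=\int_0^wd^+\ \ge\ G(w):=\int_0^wd^-\qquad\text{for all }w\in I.$$

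For $0<z<G(3/4)$, let $x(z)=\min\{w:F(w)\ge z\}$ and $y(z)=\min\{w:G(w)\ge z\}$. Then $x(z)\le y(z)$. Let $\Gamma$ be the image of Lebesgue measure under $z\mapsto(x(z),y(z))$. Its marginals satisfy

$$\Gamma_1(dx)\le d^+(x)\,dx,\qquad\Gamma_2(dy)=d^-(y)\,dy.$$

For $\Gamma$-almost every $(x,y)$, we thus have $x\le y$ and $d(x)>0>d(y)$. It follows that

$$\Delta(x,y):=\bar c(y)-\bar c(x)=c(y)-c(x)+d(x)-d(y)\ge d^+(x)+d^-(y).$$

Define the measure $S=\Gamma/\Delta$. Its first marginal is at most Lebesgue measure on $\{d>0\}$, and its second is at most Lebesgue measure on $\{d<0\}$. These sets are disjoint. The sum of $S$ and its transpose is therefore a symmetric measure whose marginals are at most Lebesgue measure on $I$. Place the missing mass on the diagonal, and write the resulting measure as $dw\,Q(w,dw')$.

For every Borel set $E\subseteq I$,

$$\int_E(Q\bar c-\bar c)\,dw=\Gamma_1(E)-\Gamma_2(E)\le\int_E(c-\bar c)\,dw.$$

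Hence $Q\bar c\le c$ almost everywhere, which is (3). ∎

**Proof of Theorem 1.** We begin with two lemmas about ordinary patients. Generate the numbers $w_t$ for all $t$, whether or not the patient has left the list, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $w_0,\dots,w_t$. The mechanism's draws are independent of the patient's information, and every kernel preserves the uniform distribution. Together with Assumption 1, this gives two facts.

(F1) Given $\mathcal G_t$, the variables $h_{t+1}$ and $w_{t+1}$ are independent, with laws $\mathcal H(\cdot\mid h_t)$ and $Q_{t,h_t}(w_t,\cdot)$.

(F2) Given the entire path of the patient's health and donor information, each $w_t$ is uniform on $I$.

**Lemma 2.** *Under any policy, the expected price of the cadaveric liver accepted by an ordinary patient is at most $\frac43\mathbb E\,C_0(h_0,3/4)$. The price is counted as zero if she accepts none.*

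*Proof.* By (F1), (F2), and (3), the process $c_t(h_t,w_t)$ is a nonnegative supermartingale with respect to $(\mathcal G_t)$. The price of an accepted liver is at most the credit at the time of acceptance. By optional stopping, the expected price is at most

$$\mathbb E\,c_0(h_0,w_0)=\tfrac43\,\mathbb E\,C_0(h_0,3/4).\qquad∎$$

Let $o_t(h,w)$ be the benefit of the liver offered at $(t,h,w)$, or zero if there is no offer. It is nondecreasing in $w$. Let $v_t(h,w)$ be the optimal expected benefit from period $t$ onward for an ordinary patient who does not use a living donor. This function is measurable, as the increasing limit of its finite-horizon versions, and it satisfies

$$v_t(h,w)=\max\{o_t(h,w),\ (Q_{t,h}\bar v)(w)\}.\tag{7}$$

**Lemma 3.** *For every $(t,h)$ and every Borel function $f:I\to[0,1]$,*

$$\int_If(w)\,v_t(h,w)\,dw\ \ge\ N_t\Big(h,\int_If\Big).$$

*Proof.* Let $e_t(h)$ be the supremum over $f$ of the right side minus the left side. Then $0\le e_t(h)\le N_t(h,3/4)$. We show that $e_t(h)\le\bar e$.

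Fix $(t,h)$ and $f$, suppress $(t,h)$ from the notation, and put $m=\int_If$. Let $a$ be the largest point of $[0,m]$ at which $N(a)=\bar N(a)$. It exists because both functions are continuous and vanish at zero.

For $w\in(a,m]$, equation (6) shows that some liver $l$ attains $N(w)$. By Lemma 1(b), its price is within the credit, so $o(w)\ge R_t(h,l)$. The line $w'\mapsto w'R_t(h,l)-p_l$ supports the convex function $N$ at $w$. Thus $o(w)\ge N'(w)$ almost everywhere on $(a,m]$, and

$$\int_a^mo(w)\,dw\ge N(m)-N(a).\tag{8}$$

Choose $x\in I$ with $\int_0^xf=a$, and split $f$ into $f_1=f\mathbf 1_{[0,x]}$ and $f_2=f-f_1$. Because $f\le1$, we have $x\ge a$. The function $f_2$ therefore vanishes on $[0,a]$, is at most one, and has integral $m-a$. Since $o$ is nondecreasing, (7) and (8) give

$$\int f_2\,v\ \ge\ \int f_2\,o\ \ge\ \int_a^mo\ \ge\ N(m)-N(a).\tag{9}$$

By the symmetry of $Q$, the function $Qf_1$ takes values in $[0,1]$ and has integral $a$. Using (7), symmetry, and the definition of $e_{t+1}$, we obtain

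$$\int f_1\,v\ \ge\ \int f_1\,Q\bar v\ =\ \int(Qf_1)\,\bar v\ \ge\ \bar N(a)-\bar e\ =\ N(a)-\bar e.\tag{10}$$

Adding (9) and (10) proves that $e_t(h)\le\bar e$. Iterating this inequality gives, for every $k>t$,

$$e_t(h)\le\mathbb E[N_k(h_k,3/4)\mid h_t=h].$$

The right side tends to zero as $k\to\infty$, so $e_t(h)=0$. ∎

Now fix a full-information policy $\pi$ with stopping time $\sigma$. An ordinary patient can act as follows. She declines all offers before $\sigma$. If $\pi$ selects the living donor at $\sigma$, she does the same. If $\pi$ selects a cadaveric liver, she follows the optimal policy in (7) from period $\sigma$ onward.

The event that $\pi$ selects liver $l$ in period $t$ belongs to $\mathcal F_t$. On this event, by (F1), (F2), Lemma 3 with $f\equiv1$, and (6), her expected benefit given $\mathcal F_t$ is

$$\frac43\int_Iv_t(h_t,w)\,dw\ \ge\ \frac43N_t(h_t,3/4)\ \ge\ R_t(h_t,l)-\frac43p_l.$$

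Her optimal expected benefit is therefore at least $V(\pi)-\frac43\,p\cdot u(\pi)$. By Lemma 2, her expected benefit minus expected price is at least

$$V(\pi)-\tfrac43\,p\cdot u(\pi)-\tfrac43\,\mathbb E\,C_0(h_0,3/4).\tag{11}$$

Next consider a priority patient whose plan has benefit $B$ and price $K$. She can secure $B$ by waiting for the offer and accepting it. Her expected price is at most $K$ under any policy, because there is no other offer. Her expected benefit minus expected price is thus at least $\mathbb E\,N_0(h_0,1)$.

Weighting this bound by $1/4$ and (11) by $3/4$ yields

$$V(M(p))-p\cdot u(M(p))\ \ge\ \tfrac34V(\pi)-p\cdot u(\pi)+\mathbb E\Big[\tfrac14N_0(h_0,1)-C_0(h_0,3/4)\Big].$$

The last term is nonnegative by Lemma 1(c), which proves (4). At market-clearing prices, $p\cdot u(M(p))=p\cdot s\ge p\cdot u(\pi)$ for every $\pi$ that is feasible in (1). This proves the final assertion. ∎

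**Proof of Theorem 2.** (a) We use the standard dual subgradient method with averaging (see Nedić and Ozdaglar 2009). Fix an integer $m\ge1$, and let $\eta=m^{-1/2}$ and $p^1=0$. For $k=1,\dots,m$, define

$$u^k=u(M(p^k)),\qquad V^k=V(M(p^k)),\qquad p^{k+1}=[p^k+\eta(u^k-s)]^+.$$

With $\gamma^2=1+\|s\|^2$ in the Euclidean norm, we have $\|u^k-s\|\le\gamma$ and

$$\|p^{k+1}\|^2\le\|p^k\|^2+2\eta\,p^k\cdot(u^k-s)+\eta^2\gamma^2.\tag{12}$$

Theorem 1 gives $V^k\ge\frac34V^*+p^k\cdot(u^k-s)$. Summing (12) over $k$ then shows that

$$\frac1m\sum_kV^k\ge\frac34V^*-\frac{\gamma^2}{2\sqrt m}.\tag{13}$$

To bound the prices, apply (4) to the policy that never transplants. This gives $p^k\cdot u^k\le V^k\le\bar b$. Let $s_{\min}=\min_ls_l$, so that $p^k\cdot s\ge s_{\min}\|p^k\|$. If $\|p^k\|\ge(\bar b+\gamma^2/2)/s_{\min}$, then (12) shows that the norm does not increase. In any step, it increases by at most $\gamma$. Hence all iterates have norm at most

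$$D=\gamma+(\bar b+\gamma^2/2)/s_{\min}.$$

Because $p^{m+1}\ge\eta\sum_k(u^k-s)$ in every coordinate, the average usage $\hat u=\frac1m\sum_ku^k$ satisfies $\hat u_l\le s_l+D/\sqrt m$.

Let $\theta$ be the largest number in $[0,1]$ with $\theta\hat u\le s$. With probability $\theta$, choose $k$ uniformly and run $M(p^k)$. Otherwise, make no offers. Announce the choice at listing. This mechanism is feasible, and its benefit is at least $\theta$ times the left side of (13). Since $\theta\to1$ as $m\to\infty$, the claim follows.

(b) Let all patients start in the same state and die after period 0. There is one liver type, with benefit 1 and supply $1/2$. Half of the patients have $g_0=1-\delta$, where $0<\delta<1$, and the others have $g_0=0$. Then $V^*=1-\delta/2$.

Consider any mechanism. Both groups have the same reporting strategies. A strategy that produces an offer with probability $q$ is worth $g_0+q(1-g_0)$, which is strictly increasing in $q$. Both groups therefore obtain the same maximal $q$ and accept the offer. Feasibility requires $q\le1/2$, so

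$$V(M)=q+(1-q)\frac{1-\delta}{2}\le\frac{3-\delta}{4}.$$

Let $\delta\to0$. ∎

**Proof of Theorem 3.** Both lower bounds use one construction. Fix a policy $\pi$ that is feasible in (1), and write $V(\pi)=A+B$, where $A$ comes from living donors and $B$ from cadaveric livers. Define

$$y_{t,l}=\mathbb P(\pi\text{ selects liver }l\text{ in period }t\mid h_0,\dots,h_t).$$

By Assumption 1, conditioning on the whole health path gives the same probability. Hence $\sum_{t,l}y_{t,l}\le1$.

Starting at zero, lay half-open intervals of lengths $y_{t,l}$ end to end, ordered first by $t$ and then by $l$. Draw $w$ uniformly from $[0,1]$, and offer liver $l$ in period $t$ if $w$ lies in the corresponding interval. This rule uses only the health history and makes at most one offer. It offers type $l$ with probability $u_l(\pi)$, so it is feasible whatever the patient does. Let $B(w)$ be the expected benefit of the offer given $w$, counted as zero if there is none. Then $\int_0^1B(w)\,dw=B$.

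(a) If $w$ is not announced, this mechanism is silent and has benefit at least $B$. The rule that makes no offers is silent and has benefit at least $A$. One of the two attains $V(\pi)/2$.

For the upper bound, let $\lambda=1$, and let all patients follow the same deterministic health path, dying after period 1. There is one liver type, with supply $\delta\in(0,1)$. Its benefit is zero in period 0 and one in period 1. A fraction $1-\delta$ of the patients have $g_0=\delta$ and $g_1=0$, and the rest have no donor. Then $V^*\ge\delta+(1-\delta)\delta$.

A silent mechanism reveals nothing in period 0 and makes an offer in period 1 with some probability $q$. If $q>\delta$, everyone waits and accepts, which is infeasible. If $q\le\delta$, no patient expects more than $\delta$. Thus $V(M)/V^*\le1/(2-\delta)$. Let $\delta\to0$.

(b) If $w$ is announced, the mechanism is transparent. Let $U(w)$ be the patient's optimal expected benefit given $w$. Ignoring the living donor gives $U(w)\ge B(w)$.

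Alternatively, she can use the living donor exactly when $\pi$ does, and accept the offer only if $\pi$ has selected a cadaveric liver by that period. Suppose that the offer comes in period $t$. Given the health path, she then accepts it with probability $\sum_{t'\le t}\sum_ly_{t',l}\ge w$. Hence $U(w)\ge A+wB(w)$.

Average the second bound, with weight $k(w)=\min\{1,\beta/(1-w)\}$, and the first, with weight $1-k(w)$. This gives

$$U(w)\ \ge\ k(w)A+[1-k(w)(1-w)]B(w)\ \ge\ k(w)A+(1-\beta)B(w).$$

By (5), $\int_0^1k=\beta-\beta\ln\beta=1-\beta$. Integrating over $w$ shows that the benefit is at least $(1-\beta)V(\pi)$.

For the upper bound, let $\lambda=1$, and let all patients follow the same deterministic health path, dying after period $n$. Put $m_t=\beta^{t/n}$. Every patient starts with a candidate donor, who remains suitable through period $t$ with probability $m_t$. At the start of each period, she learns only whether the candidate is still suitable. If the candidate is suitable in period $n$, then $g_n=1/\beta$. All other living-donor benefits are zero. A candidate who is suitable in period $t$ is therefore worth $1/m_t$.

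Fix $\delta>0$. For $t=1,\dots,n$, liver type $t$ has supply $s_t=m_{t-1}-m_t$. Its benefit is $(1+\delta)/m_t$ in period $t$ and zero in every other period. Giving it to the patients whose candidates are ruled out in period $t$ shows that $V^*\ge1+J$, where

$$J=\sum_{t=1}^n s_t\frac{1+\delta}{m_t}=(1+\delta)\,n\,(\beta^{-1/n}-1).$$

Under a transparent mechanism, a patient knows all of her offers at listing. If she has none, her expected benefit is 1. Otherwise, her last offer is strictly better than every earlier offer and than waiting beyond it, so she accepts it with probability one. The mass of patients whose last offer is of type $t$ is thus at most $s_t$, and

$$V(M)\le1+\sum_{t=1}^n s_t\Big(\frac{1+\delta}{m_t}-1\Big)=J+\beta.$$

As $\delta\to0$ and $n\to\infty$, we have $J\to-\ln\beta=1/\beta-2$ by (5). Consequently,

$$\frac{J+\beta}{J+1}\ \longrightarrow\ \frac{1/\beta-2+\beta}{1/\beta-1}=1-\beta.\qquad∎$$

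**Proof of Proposition 2.** Under the stated policies, each patient accepts at most one offer, at a time determined by her own information and draws. By Poisson thinning, the number $X_l$ of acceptances of type $l$ in a period is Poisson with mean $nu_l(M)\le ns_l$. It is independent of the supply $Y_l$. Because $\mathbb E(X_l-Y_l)\le0$,

$$\mathbb E(X_l-Y_l)^+\le\sqrt{\operatorname{Var}(X_l-Y_l)}\le\sqrt{2ns_l}.$$

By stationarity, the probability that a patient accepts an offer and is not served is at most $\sum_l\sqrt{2s_l/n}$. She loses at most $\bar b$ in that event, which proves the first claim.

Now let one patient deviate. The other patients' acceptances, the supplies, and the rationing draws are independent of her information and do not depend on her actions. In the large market, she could simulate all of these privately and decline whenever the simulation leaves her unserved. Her deviation therefore yields at most $V(M)$, which proves the second claim. ∎
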